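# The optimum PSD method for two-cyclic matrices and its asymptotic rate for p-cyclic matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the spectral radius of the preconditioned simultaneous displacement (PSD) method over all complex values of its two parameters, for two-cyclic matrices whose Jacobi eigenvalues are all imaginary, or all real and of modulus less than one. The optimum is found in closed form. In the imaginary case it corrects the optimum stated by Louka, Missirlis and Tzaferis, and it is strictly smaller when the Jacobi spectrum has a sufficiently wide gap about the origin. We then consider $p$-cyclic matrices in normal form, $p\ge3$, when the $p$th powers of the Jacobi eigenvalues are known only to lie in $[0,\bar\mu^p]$, with $\bar\mu\to1^-$, or in $[-\bar\mu^p,0]$, with $\bar\mu\to\infty$. The best guaranteed rate exceeds that of the extrapolated Gauss–Seidel method by an order of magnitude if and only if $p\ne3$ in the first case, and if and only if $p\le14$ in the second. Whenever this gain occurs, we find the exact asymptotic constant.

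*AMS classification:* 65F10

*Keywords:* Iterative method; PSD method; Extrapolated SOR method; $p$-Cyclic matrices; Complex parameters

## 1. Introduction

The PSD method of Evans and Missirlis [3] solves a linear system $Au=\mathbf b$ by extrapolating the symmetric successive overrelaxation (SSOR) method. It has a relaxation parameter $\omega$ and an extrapolation parameter $\tau$. For two-cyclic matrices it has the same eigenvalues as the extrapolated SOR (ESOR) method with relaxation parameter $\omega(2-\omega)$. The latter is also known as the accelerated overrelaxation (AOR) method [4], and the choice of its parameters was studied by Šisler [14], Avdelas and Hadjidimos [1] and Missirlis [11].

Louka, Missirlis and Tzaferis [10] used this connection to optimize the PSD method over real parameters. Let $\underline\mu$ and $\bar\mu$ be the least and greatest moduli of the Jacobi eigenvalues. For real eigenvalues they showed that the best choice is the extrapolated Gauss–Seidel (EGS) method. For imaginary eigenvalues their Theorem 4.3, which rests on [11], gives the least spectral radius as

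$$\frac{\underline\mu\,(\bar\mu^2-\underline\mu^2)^{1/2}}{(1+\underline\mu^2)^{1/2}\,\bigl(1+(1+\bar\mu^2)^{1/2}\bigr)}.\tag{1}$$

They left complex parameters as an open problem. Later papers [8,9] treat variants with additional parameters, and complex parameters in the SOR method are studied in [7]. For $p$-cyclic matrices with $p\ge3$, the optimum SOR method [15,2] and convergence domains of the SSOR method [5,6] are known. We know of no determination of the optimum PSD rate for these matrices.

Our first purpose is to solve the two-cyclic problem over all complex $\tau$ and $\omega$, for imaginary eigenvalues and for real eigenvalues with $\bar\mu<1$ (Theorem 4.1). It turns out that (1) is not the minimum, even over real parameters. If $\underline\mu<\bar\mu$ and $(1+\underline\mu^2)^2>1+\bar\mu^2$, the true minimum is strictly smaller, and the ratio of the two rates of convergence can approach two. The theorem also gives the optimum complex ESOR method. Of its three cases, the first has the classical SOR value. We have not found the values in the other two in the literature known to us.

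Our second purpose is to decide for which $p$ the PSD method gains an order of magnitude over the EGS method, as it does in [10] for $p=2$ and imaginary eigenvalues. Here the rate is the one guaranteed on an interval of nonnegative or of nonpositive values of $\mu^p$, and the results are asymptotic. In the nonnegative case the gain occurs for every $p$ except $p=3$ (Theorem 4.2). In the nonpositive case it occurs exactly for $p\le14$ (Theorem 4.3).

Section 2 recalls the eigenvalue relationship. Section 3 gives conditions for convergence at a prescribed rate, from which the optimum results are derived in Section 4. Comparisons are made in Section 5, and Section 6 contains closing remarks.

## 2. The functional relationship

Let $A=D(I-B)\in\mathbb C^{N,N}$, where $D$ is block diagonal and nonsingular and the Jacobi matrix has the normal form

$$B=\begin{bmatrix}0&\cdots&0&B_{1,p}\\B_{2,1}&&&0\\&\ddots&&\vdots\\0&&B_{p,p-1}&0\end{bmatrix},\qquad p\ge2.\tag{2}$$

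Let $L$ and $U$ be the strictly lower and upper triangular parts of $B$. For $\tau,\omega\in\mathbb C$, $\tau\neq0$, the PSD iteration matrix is

$$\mathscr D_{\tau,\omega}=I-\tau\mathscr B_\omega,\qquad \mathscr B_\omega=(I-\omega U)^{-1}(I-\omega L)^{-1}(I-B).$$

We write $\sigma(\cdot)$ for the spectrum, $S(\cdot)$ for the spectral radius, and $\hat\omega=\omega(2-\omega)$. The following relationship is that of [16] and [10, Theorem 2.1]. We include a proof because we need it without exceptional values of $\omega$ or $\lambda$.

**Lemma 2.1.** *The eigenvalues of $\mathscr B_\omega$ are exactly the roots $\lambda$ of the equations*

$$(1-\lambda)^p=\mu^p(1-\omega\lambda)^{p-2}(1-\hat\omega\lambda),\qquad \mu\in\sigma(B).\tag{3}$$

**Proof.** We have

$$\det(\mathscr B_\omega-\lambda I)=\det\bigl[(1-\lambda)I-(1-\omega\lambda)B-\lambda\omega^2LU\bigr].$$

The only nonzero block of $LU$ is $B_{2,1}B_{1,p}$, in position $(2,p)$. Put $T=B_{p,p-1}\cdots B_{2,1}B_{1,p}$. For $\lambda\ne1$, elimination of the first $p-1$ blocks leaves the Schur complement

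$$(1-\lambda)I-(1-\lambda)^{1-p}(1-\omega\lambda)^{p-2}\bigl[(1-\omega\lambda)^2+\omega^2\lambda(1-\lambda)\bigr]T.$$

The bracket equals $1-\hat\omega\lambda$. Hence, if $z_1,\dots,z_J$ are the nonzero eigenvalues of $T$ with multiplicities,

$$\det(\mathscr B_\omega-\lambda I)=(1-\lambda)^{N-pJ}\prod_{j=1}^J\bigl[(1-\lambda)^p-z_j(1-\omega\lambda)^{p-2}(1-\hat\omega\lambda)\bigr].$$

The case $\omega=0$ shows that the eigenvalues of $B$ are the $p$th roots of the $z_j$, together with $0$ repeated $N-pJ$ times. The assertion follows. □

For $p=2$, equation (3) reads

$$\lambda^2-(2-\hat\omega\mu^2)\lambda+1-\mu^2=0.\tag{4}$$

The numbers $1-\tau\lambda$ are then also the eigenvalues of the ESOR matrix $I-\tau(I-\hat\omega L)^{-1}(I-B)$ [10,11].

## 3. Convergence

### 3.1. Two-cyclic matrices

Let $p=2$. In the *imaginary case* all eigenvalues of $B$ are imaginary, and we put $s=1$. In the *real case* all are real, $\bar\mu<1$, and we put $s=-1$. In both cases we may write

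$$1-\mu^2=e^{2st},\qquad 0\le a\le t\le b,$$

where $t=a$ and $t=b$ correspond to $|\mu|=\underline\mu$ and $|\mu|=\bar\mu$. Set

$$d=b-a,\qquad g=s(1-\hat\omega)=s(1-\omega)^2,\qquad C(t)=\cosh t-g\sinh t.$$

Then $2-\hat\omega\mu^2=2e^{st}C(t)$, so the roots of (4) are

$$\lambda=e^{st\pm\zeta},\qquad\text{where }\cosh\zeta=C(t).\tag{5}$$

For every $g\in\mathbb C$,

$$C(a)\sinh b-C(b)\sinh a=\sinh d.\tag{6}$$

**Lemma 3.1.** *Let $\ell>0$ and write $\tau=e^{-sm+i\theta}/\cosh\ell$ with $m,\theta$ real. Let $\iota=\operatorname{sign}\cos\theta$.*

*(i) If both roots (5) satisfy $|1-\tau\lambda|\le\tanh\ell$, then $\iota=\pm1$ and*

$$|t-m|\le\ell,\qquad \frac{\cosh(t-m)}{\cosh\ell}\le\iota\operatorname{Re}C(t)\le\cosh(\ell-|t-m|).\tag{7}$$

*If moreover the lower bound on $\iota\operatorname{Re}C(t)$ is attained, then $\tau$ and $C(t)$ are real. If moreover $\tau>0$ and $|t-m|=\ell$, then $C(t)=1$.*

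*(ii) If $\tau>0$, $g$ is real, and (7) holds for $t=a$ and $t=b$, then $S(\mathscr D_{\tau,\omega})\le\tanh\ell$.*

**Proof.** Put $u=s(t-m)$ and $\zeta=\xi+i\eta$. Then $\tau\lambda=e^{u\pm\xi+i(\theta\pm\eta)}/\cosh\ell$. After squaring, the two inequalities $|1-\tau\lambda|\le\tanh\ell$ become

$$\cosh(u\pm\xi)\le\cosh\ell\,\cos(\theta\pm\eta).\tag{8}$$

They imply $|u|+|\xi|\le\ell$. Since $\operatorname{Re}C(t)=\cosh\xi\cos\eta$, this gives the first and last inequalities of (7).

Adding the two inequalities (8) gives $\cosh u\cosh\xi\le\cosh\ell\cos\theta\cos\eta$. Thus $\cos\theta\ne0$ and

$$\iota\operatorname{Re}C(t)\ge\frac{\cosh u}{\cosh\ell}\cdot\frac{\cosh^2\xi}{|\cos\theta|}.$$

This proves the lower bound. Equality forces $\xi=0$ and $|\cos\theta|=1$, so that $C(t)$ and $\tau$ are real. If $\tau>0$ and $|u|=\ell$, then (8) forces $\xi=0$ and $\cos\eta=1$. This proves (i).

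In (ii) we take $\theta=0$. Let $t=a$ or $t=b$. If $C(t)\le1$, then $\zeta$ is imaginary and (8) is the lower bound in (7). If $C(t)\ge1$, then $\zeta$ may be taken real and (8) follows from the upper bound.

For general $\mu$, the two numbers $\nu=1-\tau\lambda$ are the roots of a real quadratic $\nu^2-c_1\nu+c_0$ whose coefficients are affine in $\mu^2$. Both roots lie in $|\nu|\le r$ if and only if $c_0\le r^2$ and $r|c_1|\le r^2+c_0$ (cf. [17]). These conditions define a convex set, so they extend from the two extreme values of $\mu^2$ to all intermediate ones. □

### 3.2. p-Cyclic matrices

Let $p\ge3$. In the *nonnegative case* we consider all matrices (2) with $\sigma(B^p)\subset[0,\bar\mu^p]$, where $0<\bar\mu<1$. In the *nonpositive case* we consider all those with $\sigma(B^p)\subset[-\bar\mu^p,0]$, where $\bar\mu>0$.

Let $S_{\bar\mu}(\tau,\omega)$ be the largest value of $S(\mathscr D_{\tau,\omega})$ in the class. Every point of the interval is realized by a $p\times p$ matrix. Hence $S_{\bar\mu}(\tau,\omega)$ is the maximum of $|1-\tau\lambda|$ over the roots of (3), as $\mu^p$ runs through the interval. The optimum guaranteed rate of convergence is

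$$R_p(\bar\mu)=-\log\inf_{\tau,\omega\in\mathbb C}S_{\bar\mu}(\tau,\omega).$$

Reading an eigenvalue relationship as a mapping of the complex plane is a familiar device [12,2,7]. Here the mapping can be made a polynomial. With $q=1-\omega$ and $x=1/(1-\lambda)$, equation (3) becomes $\mu^pP_q(x)=1$, where

$$P_q(x)=x(1-q+qx)^{p-2}(1-q^2+q^2x).$$

Define

$$\begin{aligned}F_q(x)&=1-P_q(1-x),&\varepsilon&=\bar\mu^{-p}-1&&\text{in the nonnegative case},\\ F_q(x)&=P_q(x),&\varepsilon&=\bar\mu^{-p}&&\text{in the nonpositive case}.\end{aligned}$$

In both cases $F_q(0)=0$, $F_q(1)=1$ and

$$F_q'(0)F_q'(1)=(1-q)^{p-1}(1+q)\bigl(1+(p-2)q+q^2\bigr).\tag{9}$$

Call a pair $(q,\Omega)$ *admissible* if $\Omega$ is an open disc containing $0$ and $1$ on which $F_q$ takes no value in $(-\infty,-\varepsilon]$. For a disc with centre $c$ and radius $\rho$, put

$$h_\Omega(x)=\frac{\rho^2-|x-c|^2}{\rho},\qquad H(\Omega)=h_\Omega(0)h_\Omega(1).$$

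For $x\in\Omega$, the number $h_\Omega(x)$ is the conformal radius of $\Omega$ at $x$. It is at most $2\operatorname{dist}(x,\partial\Omega)$.

**Lemma 3.2.** *We have $e^{2R_p(\bar\mu)}=1+\sup H(\Omega)$, the supremum being over all admissible pairs. For each such pair there is a $\tau$ with $S_{\bar\mu}(\tau,1-q)\le(1+H(\Omega))^{-1/2}$, and $\tau$ is real if the centre of $\Omega$ is real.*

**Proof.** The map $x\mapsto1-x$ preserves $H$. So in both cases we may work with discs that contain $0$ and $1$ but no solution of $\mu^pP_q(x)=1$ with $\mu^p$ in the given interval.

In the variable $x$, the eigenvalue $1-\tau\lambda$ is $\nu(x)=1-\tau+\tau/x$. The root $\lambda=1$, which occurs for $\mu=0$, corresponds to $x=\infty$.

Given a disc $\Omega$ containing $0$ and $1$, let $\varphi$ be the Möbius map of $\Omega$ onto the unit disc with $\varphi(0)=0$ and $\varphi(1)=r>0$. Then

$$r^{-2}=\frac{|\rho^2+\bar c(1-c)|^2}{\rho^2}=1+H(\Omega).$$

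The Möbius map $r/\varphi$ has its pole at $0$ and equals $1$ at $1$. It is therefore $\nu$ for some $\tau\neq0$, which is real if $c$ is real. Since $|\nu|\le r$ outside $\Omega$, the second assertion follows.

Conversely, let $S_{\bar\mu}(\tau,1-q)<r<1$. Then $|\nu(\infty)|<r$, so $\Omega=\{x:|\nu(x)|>r\}$ is a bounded disc. It contains $0$ and $1$ and none of the above solutions. Taking $\varphi=r/\nu$ gives $1+H(\Omega)=r^{-2}$. □

For $q=0$ we have $F_0(x)=x$. Exhausting the half-plane $\operatorname{Re}x>-\varepsilon$ by discs gives

$$R_p(\bar\mu)\ge\log(1+2\varepsilon),\tag{10}$$

which is the rate of the optimum EGS method. We now ask when the order $\varepsilon$ can be improved as $\varepsilon\to0$.

Let $\Delta(\delta)=\{x:\operatorname{Re}(1/x)>1/\delta\}$ be the open disc with diameter $(0,\delta)$. Call $q$ *double* if $F_q$ has a zero of order exactly two at $0$. We shall see in Section 4 that every double $q$ is real and that

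$$F_q(x)=k_qx^2+k_q'x^3+\cdots,\qquad k_q>0.\tag{11}$$

For such $q$, let $\delta_q$ be the supremum of the $\delta$ for which $F_q$ omits $(-\infty,0]$ on $\Delta(\delta)$.

We need one local observation. Let $G(x)=kx^2+k'x^3+\cdots$ be a real polynomial of degree $p$ with $k>0$. Near $0$, a branch of $(G(x)/k)^{-1/2}$ equals $1/x-k'/(2k)+O(x)$. Thus, for small $x\ne0$,

$$G(x)\in(-\infty,0]\quad\Longrightarrow\quad\operatorname{Re}\frac1x=\frac{k'}{2k}+O(|x|),\tag{12}$$

uniformly under small changes of the coefficients $k,k',\dots$. Since $F_q$ takes negative values arbitrarily near $0$, it follows that

$$\frac1{\delta_q}\ge\frac{k_q'}{2k_q}.\tag{13}$$

**Lemma 3.3.** *Let $p\ge3$, and suppose that every double $q$ is real and satisfies (11). Let $\varepsilon\to0$.*

*(i) If no double $q$ has $\delta_q\ge1$, then $R_p(\bar\mu)=\Theta(\varepsilon)$.*

*(ii) Suppose that one double value $q_*$ has $\delta_*:=\delta_{q_*}>1$, and that every other has $\delta_q<1$. Suppose also that $F_q'(0)>0$ for real $q$ slightly larger than $q_*$. Then*

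$$R_p(\bar\mu)\sim2\Bigl(1-\frac1{\delta_*}\Bigr)\sqrt{\frac{\varepsilon}{k_{q_*}}}.$$

*This rate is attained asymptotically by real parameters with $\omega\to1-q_*$.*

**Proof.** *Step 1: limits of admissible pairs.* Let $(q_j,\Omega_j)$ be admissible for $\varepsilon_j\to0$, and suppose that $H(\Omega_j)/\varepsilon_j\to\infty$. The conformal radius of $\mathbb C\setminus(-\infty,-\varepsilon]$ at a real point $w>-\varepsilon$ is $4(w+\varepsilon)$. Schwarz's lemma therefore gives

$$h_{\Omega_j}(0)\,|F_{q_j}'(0)|\le4\varepsilon_j,\qquad h_{\Omega_j}(1)\,|F_{q_j}'(1)|\le4(1+\varepsilon_j).\tag{14}$$

Hence the polynomial (9) tends to zero along $q_j$. Passing to a subsequence, $q_j$ tends to one of its zeros $q$. In particular $q\ne0$, so $F_q$ has degree $p$.

Along a further subsequence, the $\Omega_j$ converge to a set $\Omega$ which is an open disc, an open half-plane or the plane. We have $0,1\in\overline\Omega$, and each compact subset of $\Omega$ lies in $\Omega_j$ for large $j$. If $F_q$ took a value $w\le0$ in $\Omega$, then by Hurwitz's theorem $F_{q_j}$ would take the value $w-\varepsilon_j$ in $\Omega_j$ for large $j$. Thus $F_q$ omits $(-\infty,0]$ on $\Omega$. Consequently $0\in\partial\Omega$, and $\arg F_q$ has a continuous branch on $\Omega$ with values in $(-\pi,\pi)$.

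Along a large semicircle the argument of $F_q$ varies by nearly $p\pi>2\pi$. So $\Omega$ contains no half-plane, and it is a disc. The numbers $h_{\Omega_j}(1)$ are then bounded, so $h_{\Omega_j}(0)/\varepsilon_j\to\infty$, and (14) gives $F_q'(0)=0$.

Small circles about $0$ meet $\Omega$ in arcs whose angle tends to $\pi$. The bound on the argument therefore excludes a zero of order three or more, and $q$ is double. By (11), the same bound forces the tangent to $\Omega$ at $0$ to be vertical. Since $1\in\overline\Omega$, we conclude that

$$\Omega=\Delta(\delta),\qquad1\le\delta\le\delta_q.$$

Under the hypothesis of (i) this is impossible. Thus $\sup H=O(\varepsilon)$, and (i) follows from Lemma 3.2 and (10).

*Step 2: the upper bound in (ii).* Write $k=k_{q_*}$. A sequence violating the upper bound would satisfy the assumption of Step 1. Along the subsequence found there, $q_j\to q_*$ and

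$$h_{\Omega_j}(1)\to2(1-1/\delta)\le2(1-1/\delta_*).$$

We can factor $F_{q_j}(x)+\varepsilon_j=(x-x_j)(x-x_j')V_j(x)$, where $x_j,x_j'\to0$ and $V_j(0)\to k$. Hence $|x_jx_j'|\sim\varepsilon_j/k$. Neither root lies in $\Omega_j$, so $h_{\Omega_j}(0)\le(2+o(1))\sqrt{\varepsilon_j/k}$. Therefore

$$H(\Omega_j)\le\bigl(4(1-1/\delta_*)+o(1)\bigr)\sqrt{\varepsilon_j/k},$$

and Lemma 3.2 gives the upper bound.

*Step 3: the lower bound in (ii).* Fix $\delta$ with $1<\delta<\delta_*$, and let $q$ decrease to $q_*$ through real values. Then $F_q'$ has a simple real zero $c(q)\to0$, which is negative because $F_q'(0)>0$. The function

$$\varepsilon(q)=-F_q(c(q))\sim k\,c(q)^2$$

is continuous and takes all sufficiently small positive values. The real polynomials $G_q(x)=F_q(c(q)+x)+\varepsilon(q)$ have a double zero at $0$ and tend to $F_{q_*}$.

We claim that $G_q$ omits $(-\infty,0]$ on $\Delta(\delta)$ when $q$ is close to $q_*$. Otherwise there are $q_j\to q_*$ and $x_j\in\Delta(\delta)$ with $G_{q_j}(x_j)\le0$. Since $\overline{\Delta(\delta)}\setminus\{0\}\subset\Delta(\delta_*)$, we must have $x_j\to0$. But then (12) and (13) give

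$$\frac1\delta\le\lim\operatorname{Re}\frac1{x_j}=\frac{k'_{q_*}}{2k}\le\frac1{\delta_*},$$

a contradiction.

Thus $(q,\,c(q)+\Delta(\delta))$ is admissible for $\varepsilon=\varepsilon(q)$. This disc has a real centre, and for it

$$H\sim4\,|c(q)|\,(1-1/\delta)\sim4(1-1/\delta)\sqrt{\varepsilon/k}.$$

Apply Lemma 3.2 and let $\delta$ increase to $\delta_*$. □

## 4. Optimum parameters

### 4.1. The real and imaginary cases for p = 2

With $s$ as in Section 3.1, put $\alpha=1+s\underline\mu^2$ and $\beta=1+s\bar\mu^2$. If $\underline\mu=\bar\mu$, the known choice $\tau=1/\sqrt\beta$, $\hat\omega=2/(1+\sqrt\beta)$ gives spectral radius zero (cf. [10, Corollary 4.2]). We therefore assume $\underline\mu<\bar\mu$ and define

$$r_1=\frac{\bar\mu^2}{(1+\sqrt\beta)^2},\qquad r_2=\frac{\underline\mu^2(\bar\mu^2-\underline\mu^2)}{\alpha\bar\mu^2},\qquad\kappa=s\,\frac{\alpha^2-\beta}{\alpha^2+\beta}.$$

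Let $\tau_*$ be the positive root of

$$\tfrac12(\alpha+\beta)\bar\mu^2\tau^2-(\bar\mu^2-\underline\mu^2)\tau-\underline\mu^2=0.\tag{15}$$

**Theorem 4.1.** *Let $p=2$ and $0\le\underline\mu<\bar\mu$. Let the eigenvalues of $B$ be all imaginary, or all real with $\bar\mu<1$. Then the minimum of $S(\mathscr D_{\tau,\omega})$ over all complex $\tau,\omega$ is the number $S_0$ of Table 1. It is attained if and only if $\tau=\tau_0$ and $\omega(2-\omega)=\hat\omega_0$. The two optimum values $\omega_0=1\pm(1-\hat\omega_0)^{1/2}$ are real in the imaginary case and nonreal in the real case.*

**Table 1.** Optimum parameters for two-cyclic matrices.

| Case | Condition | $\hat\omega_0$ | $\tau_0$ | $S_0$ |
|---|---|---|---|---|
| 1 | $\kappa\le0$ | $1-sr_1$ | $1-sr_1$ | $r_1$ |
| 2 | $0<\kappa\le r_2$ | $1-sr_2$ | $(1+sr_2)/\alpha$ | $r_2$ |
| 3 | $\kappa>r_2$ | $\dfrac{2(1-\tau_*)}{(\beta-1)\tau_*}$ | $\tau_*$ | $(1-\beta\tau_*^2)^{1/2}$ |

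**Proof.** Since $\alpha=e^{2sa}$ and $\beta=e^{2sb}$, we have

$$\sinh a=\frac{\underline\mu^2}{2\sqrt\alpha},\quad\sinh b=\frac{\bar\mu^2}{2\sqrt\beta},\quad\sinh d=\frac{\bar\mu^2-\underline\mu^2}{2\sqrt{\alpha\beta}},\quad\cosh d=\frac{\alpha+\beta}{2\sqrt{\alpha\beta}},\tag{16}$$

and

$$r_1=\tanh\frac b2,\qquad r_2=\frac{2\sinh a\sinh d}{\sinh b},\qquad\kappa=\tanh(2a-b).\tag{17}$$

Define

$$\Phi_\ell(m)=\sinh b\,\frac{\cosh(m-a)}{\cosh\ell}-\sinh a\,\cosh(\ell-|b-m|),\qquad m\in I_\ell=[b-\ell,\,a+\ell].$$

In each case we shall find $\ell>0$ and $m_0\in I_\ell$ such that

$$\Phi_\ell(m_0)=\sinh d,\qquad\Phi_\ell(m)>\sinh d\quad\text{for }m\in I_\ell\setminus\{m_0\}.\tag{18}$$

We first show that (18) determines the optimum. Put $\tau_0=e^{-sm_0}/\cosh\ell$, and let $g_0$ be the real value of $g$ for which $C(b)=\cosh(\ell-|b-m_0|)$. By (6) and (18), we then have $C(a)=\cosh(m_0-a)/\cosh\ell$. For $|t-m_0|\le\ell$ the lower bound in (7) is at most $1$ and the upper bound is at least $1$. So (7) holds at $t=a$ and $t=b$, and Lemma 3.1(ii) gives spectral radius at most $\tanh\ell$.

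Conversely, let $\tau,\omega$ be complex parameters with $S(\mathscr D_{\tau,\omega})\le\tanh\ell$. Lemma 3.1(i), applied at $t=a$ and $t=b$, gives $m\in I_\ell$ and

$$\sinh d\le\Phi_\ell(m)\le\iota\operatorname{Re}\bigl(C(a)\sinh b-C(b)\sinh a\bigr)=\iota\sinh d.$$

Hence $\iota=1$, $m=m_0$, and the lower bound in (7) is attained at $t=a$. It follows that $\tau=\tau_0$ and $C(a)=\cosh(m_0-a)/\cosh\ell$. If $a>0$, this gives $g=g_0$. If $a=0$, we are in Case 1 below, where $|b-m_0|=\ell$. Then $C(b)=1$ by Lemma 3.1(i), and again $g=g_0$.

The set of $(\tau,\omega)$ with $S(\mathscr D_{\tau,\omega})<\tanh\ell$ is thus finite. It is also open, and hence empty. So $S_0=\tanh\ell$, attained exactly at $\tau=\tau_0$, $\hat\omega=1-sg_0$.

It remains to establish (18). Note that $\Phi_\ell''=\Phi_\ell$ for $m<b$, and that $\Phi_\ell$ is strictly increasing on the part of $I_\ell$ where $m\ge b$.

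*Case 1:* $b\ge2a$. Take $\ell=m_0=b/2$. Then $I_\ell=[m_0,a+b/2]$ lies in $m\le b$, and

$$\Phi_\ell(m)=2\sinh\tfrac b2\cosh(m-a)-\sinh a\cosh(m-\tfrac b2).$$

We find $\Phi_\ell(m_0)=\sinh d$ and $\Phi_\ell'(m_0)=2\sinh\frac b2\sinh(\frac b2-a)\ge0$. Thus $\Phi_\ell(m)\ge\sinh d\cosh(m-m_0)$ on $I_\ell$, which proves (18). Here $C(b)=1$, so $g_0=r_1$, and $\tau_0=e^{-s\ell}/\cosh\ell=1-sr_1$.

In the other two cases $0<d<a$. By (17), $r_2$ is the harmonic mean of $\tanh d$ and $\tanh a$. So $r_2=\tanh\ell_2$ with $d<\ell_2<a$. The addition formulas give

$$\sinh a\cosh(y-d)+\sinh d\cosh(y-a)=\sinh b\,(\cosh y-r_2\sinh y)=\sinh b\,\frac{\cosh(y-\ell_2)}{\cosh\ell_2}.$$

Taking $y=m+\ell_2-a$, we obtain

$$\Phi_{\ell_2}(m)=\sinh d\,\cosh(m+\ell_2-2a)\qquad(m\le b).\tag{19}$$

*Case 2:* $0<2a-b\le\ell_2$. Take $\ell=\ell_2$ and $m_0=2a-\ell_2$. Then $m_0\in[a,b]\subset I_\ell$, and (18) follows from (19) and the monotonicity for $m\ge b$. We have

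$$C(a)=\frac{\cosh(a-\ell)}{\cosh\ell}=\cosh a-r_2\sinh a,$$

so $g_0=r_2$. Also $\tau_0=e^{-2sa}e^{s\ell}/\cosh\ell=(1+sr_2)/\alpha$.

*Case 3:* $2a-b>\ell_2$. The value and the left derivative of $\Phi_\ell$ at $b$ are

$$\Phi_\ell(b)=\frac{\sinh b\cosh d}{\cosh\ell}-\sinh a\cosh\ell,\qquad\Phi_\ell'(b-)=\frac{\sinh b\sinh d}{\cosh\ell}-\sinh a\sinh\ell.$$

Both decrease strictly to $-\infty$ as $\ell$ increases. At $\ell=\ell_2$, by (19), the first exceeds $\sinh d$ and the second is negative. Hence there is a unique $\ell>\ell_2$ with $\Phi_\ell(b)=\sinh d$, and for it $\Phi_\ell'(b-)<0$. Consequently $\Phi_\ell(m)\ge\sinh d\cosh(m-b)$ for $m\le b$, and (18) holds with $m_0=b$.

Now $\cosh\ell=1/(\tau_0\sqrt\beta)$, and (16) turns the equation $\Phi_\ell(b)=\sinh d$ into (15). Thus $\tau_0=\tau_*$ and $\tanh^2\ell=1-\beta\tau_*^2$. The relation $C(b)=\cosh\ell$ gives $2+\hat\omega_0(\beta-1)=2/\tau_*$, as in Table 1.

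Finally, $g_0>0$ in every case. In Case 1 it equals $r_1$, and otherwise $C(a)\le1<\cosh a$. Since $(1-\omega_0)^2=sg_0$, the last assertion follows. □

### 4.2. The nonnegative case for p ≥ 3

For $p\ge4$, let $t_p=\frac12\bigl(p-2-\sqrt{p(p-4)}\bigr)$, the smaller root of $t+1/t=p-2$.

**Theorem 4.2.** *In the nonnegative case, as $\bar\mu\to1^-$,*

$$R_3(\bar\mu)=\Theta(1-\bar\mu^3),\qquad R_p(\bar\mu)\sim K_p\,(1-\bar\mu^p)^{1/2}\quad(p\ge4),$$

*where $K_4=\sqrt2-1$ and*

$$K_p=\sqrt{\frac8{p(p-3)}}\left(\frac{p-2+\sqrt{p(p-4)}}2-\frac{(p-2)(p-4)}{3(p-3)}\right)\qquad(p\ge5).$$

*For $p\ge4$ this rate is attained asymptotically by real parameters with $\omega\to1+t_p$.*

**Proof.** Here $\varepsilon\sim1-\bar\mu^p$, and

$$F_q(x)=1-(1-x)(1-qx)^{p-2}(1-q^2x),\qquad F_q'(0)=1+(p-2)q+q^2.$$

For $p\ge4$ the zeros of $F'_q(0)$ are $q=-t_p$ and $q=-1/t_p$, and $F_q'(0)>0$ for $q>-t_p$.

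*Case 1:* $p=3$. If $F_q'(0)=0$, then $q=e^{\pm2\pi i/3}$ and $F_q(x)=x^3$. There is no double $q$, and Lemma 3.3(i) applies.

*Case 2:* $p=4$. The only double value is $q=-1$, with $F_q(x)=1-(1-x^2)^2$ and $k_q=2$. This polynomial lies in $(-\infty,0]$ exactly when $x^2\le0$ or $x^2\ge2$. So $\delta_q=\sqrt2$, and Lemma 3.3(ii) gives $K_4=\sqrt2-1$.

*Case 3:* $p\ge5$. Put $n=p-3\ge2$. Let $q=-t$, where $t=t_p$ or $t=1/t_p$, and let $w=tx$. Then $F_q(x)=1-Q(w)$, where

$$Q(w)=\bigl(1-(n+1)w+w^2\bigr)(1+w)^{n+1},\qquad Q'(w)=p\,w(w-n)(1+w)^n.$$

Hence

$$1-Q(w)=\frac{pn}2w^2+\frac{p(n^2-1)}3w^3+\cdots.$$

Both values of $q$ are double, with $k_q=pnt^2/2$. We claim that

$$\frac1{\delta_q}=t\gamma,\qquad\text{where }\gamma=\frac{n^2-1}{3n}\ge\frac1n.\tag{20}$$

By (13), $1/\delta_q\ge t\gamma$. For the reverse inequality we must show that

$$f(v)=Q(1/v)=\frac{(v-t)(v-1/t)(v+1)^{p-2}}{v^p}$$

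omits $[1,\infty)$ on the half-plane $\operatorname{Re}v>\gamma$.

We have $f'(v)=p(nv-1)(v+1)^n/v^{p+1}$. On the real ray $v>\gamma$ the function $f$ therefore increases strictly to $1$, so $f<1$ there. By symmetry it remains to consider the quadrant $\operatorname{Re}v>\gamma$, $\operatorname{Im}v>0$. There an argument of $f$ is the harmonic function

$$\phi(v)=\arg(v-t)+\arg(v-1/t)+(p-2)\arg(v+1)-p\arg v,$$

with all four arguments in $(0,\pi)$. Since $\arg(v+1)<\arg v$, we have $\phi<2\pi$. Moreover, $\phi\to0$ at infinity, and $\liminf\phi\ge0$ at every real boundary point.

To treat the vertical boundary, division gives

$$pn\,\frac{f(v)}{f'(v)}=\frac{v^4-nv^3-nv^2+v}{v-1/n}=(v^3-3\gamma v^2)-nv-3\gamma\Bigl(\frac vn+\frac1{n^2}+\frac1{n^2(nv-1)}\Bigr).$$

Let $v=\gamma+iy$ with $y>0$. The first term has real part $-2\gamma^3$. The remaining terms have nonpositive real parts, because $n\gamma\ge1$. Therefore

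$$\frac{\partial\phi}{\partial y}=\operatorname{Re}\frac{f'(v)}{f(v)}<0.$$

As $\phi\to0$ at infinity, $\phi$ is positive on the vertical boundary. The minimum principle now gives $0<\phi<2\pi$ in the quadrant, so $f$ takes no positive value there. This proves (20).

We have $1/t_p=n+1-t_p>n$. For $t=t_p$ this gives $t\gamma<1/3$, so $\delta_q>1$. For $t=1/t_p$ it gives $t\gamma>n\gamma\ge1$, so $\delta_q<1$. Lemma 3.3(ii) applies with $q_*=-t_p$ and yields the constant

$$\frac{2(1-t_p\gamma)}{\sqrt{pnt_p^2/2}}=\sqrt{\frac8{pn}}\Bigl(\frac1{t_p}-\gamma\Bigr)=K_p.\qquad\square$$

### 4.3. The nonpositive case for p ≥ 3

Define

$$M_p=\max_{0<\psi\le2\pi/p}W_p(\psi),\qquad W_p(\psi)=-\frac{\sin((p-1)\psi)}{\sin\psi}.$$

**Theorem 4.3.** *Consider the nonpositive case, and let $\bar\mu\to\infty$. If $3\le p\le14$, then $M_p<3$ and*

$$R_p(\bar\mu)\sim(3-M_p)\,(2\bar\mu)^{-p/2}.$$

*This rate is attained asymptotically by real parameters with $\omega\to2$. If $p\ge15$, then $R_p(\bar\mu)=\Theta(\bar\mu^{-p})$.*

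**Proof.** Here $F_q'(0)=(1-q)^{p-1}(1+q)$, which is positive for $-1<q<1$. Since $F_1(x)=x^p$, the only double value is $q=-1$. For it

$$F_{-1}(x)=x^2(2-x)^{p-2},\qquad k_{-1}=2^{p-2}.$$

We show first that

$$\frac1{\delta_{-1}}=\frac{1+M_p}4.\tag{21}$$

Note that $W_p(2\pi/p)=1$ and $W_3(\psi)=-2\cos\psi$. For $p\ge4$ and $0<\psi\le\pi/(p-2)$,

$$W_p(\psi)=-\cos((p-2)\psi)-\cot\psi\,\sin((p-2)\psi)\le1.\tag{22}$$

In particular $M_3=M_4=1$.

Since $F_{-1}(2)=0$, we have $\delta_{-1}\le2$. The upper half of $\Delta(2)$ is parametrized by the angles $\theta=\arg x$ and $\psi=-\arg(2-x)$, where $\theta,\psi>0$ and $\theta+\psi<\pi/2$. The continuous argument of $F_{-1}$ that vanishes on the real diameter is $2\theta-(p-2)\psi$, which is less than $\pi$. For $p\le4$ it is also greater than $-\pi$. So $\delta_{-1}=2$, and (21) holds.

Let $p\ge5$ and $\delta\le2$. By continuity of the argument and symmetry, $F_{-1}$ omits $(-\infty,0]$ on $\Delta(\delta)$ if and only if this disc misses the curve

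$$2\theta=(p-2)\psi-\pi,\qquad\frac\pi{p-2}<\psi<\frac{2\pi}p.$$

The law of sines gives $|x|=2\sin\psi/\sin(\theta+\psi)$. On the curve, therefore,

$$\operatorname{Re}\frac1x=\frac{\cos\theta\,\sin(\theta+\psi)}{2\sin\psi}=\frac14\Bigl(1+\frac{\sin(2\theta+\psi)}{\sin\psi}\Bigr)=\frac{1+W_p(\psi)}4.$$

By (22) and $W_p(2\pi/p)=1$, the supremum of $W_p$ along the curve is $M_p\ge1$. This proves (21).

It remains to compare $M_p$ with $3$. For $p\ge15$, the choice $\psi=3\pi/(2(p-1))$ gives

$$M_p\ge\frac1{\sin(3\pi/28)}>\frac1{0.331}>3.$$

For $5\le p\le14$, put $y=(p-1)\psi$. Positive values of $W_p$ occur only for $\pi<y<2\pi$. There $|\sin y|\le0.22\,y$, the maximum of $|\sin y|/y$ on this interval being $0.2172\ldots$. Also $y/13\le\psi<\pi/2$, so

$$\sin\psi\ge\sin\frac y{13}\ge\frac y{13}\Bigl(1-\frac{(2\pi/13)^2}6\Bigr)>0.96\,\frac y{13}.$$

Hence $M_p\le13\cdot0.22/0.96<3$.

Thus $\delta_{-1}<1$ for $p\ge15$, and Lemma 3.3(i) applies. For $p\le14$ we have $\delta_{-1}>1$, and Lemma 3.3(ii) gives

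$$R_p(\bar\mu)\sim\frac{3-M_p}2\,\bigl(2^{p-2}\bar\mu^p\bigr)^{-1/2}=(3-M_p)(2\bar\mu)^{-p/2}.\qquad\square$$

## 5. Comparisons

### 5.1. Two-cyclic matrices

The optimum SOR method has spectral radius $r_1$. In the imaginary case the value (1) equals $\sqrt{r_1r_2}$. The corresponding expression for the real case, and the condition $\kappa>0$ for a gain over SOR, go back to the study of the AOR method in [1].

**Corollary 5.1.** *Assume the hypotheses of Theorem 4.1. If $\kappa>0$, then $S_0<\sqrt{r_1r_2}<r_1$. If $\kappa<0$, then $\sqrt{r_1r_2}<S_0$, so no parameters attain the value $\sqrt{r_1r_2}$.*

**Proof.** By (17),

$$r_1-r_2=\frac{\cosh(2a-b)-1}{\sinh b},$$

which is positive for $\kappa\ne0$. Thus $\sqrt{r_1r_2}<r_1$, and this settles the case $\kappa<0$.

For $\kappa>0$, take $g=r_1$, $m=a$, $\theta=0$ and $\tanh\ell=\sqrt{r_1r_2}$ in Lemma 3.1. Then $\ell>\ell_2>d$, $C(b)=1$, and

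$$C(a)=\frac{\cosh(a-b/2)}{\cosh(b/2)}=\sqrt{1-r_1r_2}=\frac1{\cosh\ell}.$$

These parameters therefore give spectral radius at most $\sqrt{r_1r_2}$. They are not optimum, since the optimum has $C(b)=\cosh(2a-b)>1$ in Case 2 and $C(b)=(1-S_0^2)^{-1/2}>1$ in Case 3. □

**Table 2.** Spectral radii in the imaginary case.

| $\underline\mu^2$ | $\bar\mu^2$ | Case | Optimum SOR | Formula (1) | $S_0$ |
|---|---|---|---|---|---|
| 1 | 8 | 1 | 0.5 | 0.4677 (not attainable) | 0.5 |
| 3 | 8 | 2 | 0.5 | 0.4841 | 0.46875 |
| 8 | 15 | 3 | 0.6 | 0.4989 | 0.4270 |

The second row can be checked by hand. Table 1 gives $\hat\omega_0=17/32$ and $\tau_0=47/128$. For $\mu^2=-8$ the roots of (4) are $4$ and $9/4$, which give $1-\tau_0\lambda=-15/32$ and $89/512$. For $\mu^2=-3$ they are complex conjugates with sum $115/32$ and product $4$, which give $|1-\tau_0\lambda|=15/32$. The spectral radius is thus $15/32$, whereas (1) equals $\sqrt{15}/8$.

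Throughout Case 2, the gain in the rate $-\log S$ over SOR is exactly twice the gain given by $\sqrt{r_1r_2}$. The rate itself can also be nearly doubled. In the imaginary case let $\bar\mu=\underline\mu^{7/4}$ and $\underline\mu\to\infty$. Then

$$1-\kappa\sim2\underline\mu^{-1/2},\qquad1-r_2\sim\underline\mu^{-3/2},\qquad1-r_1\sim2\underline\mu^{-7/4}.$$

Case 2 eventually applies, and $\log S_0/\log\sqrt{r_1r_2}\to2$.

### 5.2. p-Cyclic matrices

The EGS rate in (10) is asymptotic to $2\varepsilon$. Table 3 collects the orders of the optimum PSD rate. The entries for $p=2$ come from Theorem 4.1 with $\underline\mu=0$.

**Table 3.** Order of the optimum guaranteed PSD rate as $\varepsilon\to0$.

| Spectrum of $B^p$ | Order $\sqrt\varepsilon$ | Order $\varepsilon$ |
|---|---|---|
| Nonnegative | $p=2$ (with nonreal $\omega$) and $p\ge4$ | $p=3$ |
| Nonpositive | $2\le p\le14$ | $p\ge15$ |

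In the nonnegative case, Varga's optimum $p$-cyclic SOR method [15] has rate asymptotic to $\sqrt{2p/(p-1)}\,(1-\bar\mu^p)^{1/2}$. For $p\ge5$, in the notation of the proof of Theorem 4.2, we have $t_p<1/n$ and hence $1/t_p-\gamma>\frac23(n+1)$. Since $9(n+1)^2-8n(n+3)=(n-3)^2\ge0$, it follows that

$$K_p>\frac{16}9>\sqrt{\frac52}\ge\sqrt{\frac{2p}{p-1}}.$$

So for every $p\ge5$ the optimum PSD method is asymptotically faster, per iteration, than the optimum SOR method on the same partition. The ratio of the constants is about $1.20$ for $p=5$ and tends to $4/3$ as $p\to\infty$. For $p=3$ and $p=4$ the SOR method is asymptotically faster.

## 6. Remarks and conclusions

For two-cyclic matrices with imaginary Jacobi eigenvalues, complex parameters bring no further gain, but for $\kappa>0$ the best real parameters differ from those of [10]. For real Jacobi eigenvalues with $\bar\mu<1$, the reduction to the EGS method found in [10] is caused by the restriction to real $\omega$. Once that restriction is removed, the same table describes both cases.

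It was conjectured in [10, Section 6], in a discussion of elliptic spectral regions, that the optimum relaxation parameter of the ESOR method equals that of the SOR method. For real or imaginary spectra with $\kappa>0$ the two differ. The SOR parameter corresponds to $C(b)=1$, whereas the optimum has $C(b)>1$. General complex spectra are not treated here.

For $p\ge3$ our results concern the worst case over a whole interval and are asymptotic. We have not determined the optimum parameters for fixed $\bar\mu$, nor the constants in the cases of order $\varepsilon$. All optimality statements refer to the two-parameter PSD method on the given partition. Separate parameters for the blocks [8], or repartitioning into two-cyclic form [13], lead to different methods, which can be faster.
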